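# The Cost of Remembering a Deviator in Symmetric Ring Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed by pure Nash equilibria in the symmetric game networks of Bouyer, Markey and Vester. We consider $n\ge3$ identical players on a ring, who start in the same state, observe everything, and try to reach a configuration accepted by a fixed finite automaton. If such a game has a symmetric equilibrium, it has one with $n$ memory states per player. For every set $A$ of integers in $\mathsf{NTIME}(2^{O(n)})$, we construct one game, independent of $n$, with the following gap. If $n\in A$, it has a memoryless symmetric equilibrium. Otherwise every player needs $n-1$ memory states, even in non-symmetric equilibria. This characterizes the sets of population sizes at which such games have memoryless symmetric equilibria. It also makes their existence $\mathsf{2NEXPTIME}$-complete for a fixed game, when $n$ is written in binary.

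## 1 Introduction

**Equilibria and punishment.** Equilibria of games on graphs usually rest on a threat: a player who leaves the agreed play is punished by all the others. Think of devices sharing a channel, which jam any device that transmits out of turn. To do so they must know whom to jam, possibly long after the offence. Among $n$ devices, storing the culprit's name takes about $n$ memory states. A designer will ask whether a smaller controller would do.

**Networks of identical players.** Bouyer, Markey and Vester [1, 2] introduced networks in which the players move in copies of one arena and should all run the same strategy. The main positive result of [1] is that the existence of a bounded-memory symmetric equilibrium for LTL objectives is $\mathsf{EXPSPACE}$-complete. Their algorithm guesses the whole table of a strategy, and takes space exponential in the number $n$ of players. Their lower bound uses one player per cell of an exponentially long tape. This leaves open whether exponential cost in $n$ is necessary, and whether it can be avoided by settling for more memory than the optimum.

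**Our contributions.** We answer both questions for pure strategies on rings of $n\ge 3$ players with perfect observation, a common initial state and regular reachability objectives. The arena and the objective are fixed, so the only input is $n$.

Our main result is a gap theorem (Theorem 1). Every set in $\mathsf{NTIME}(2^{O(n)})$ is the set of sizes at which some game has a memoryless symmetric equilibrium, while at all other sizes that game needs exactly $n-1$ memory states. The class cannot be enlarged, and the gap is within one state of the largest possible. Indeed $n$ states suffice whenever a symmetric equilibrium exists, and with $n$ states the problem is decidable in *deterministic* time $2^{O(n)}$ (Proposition 4). Guessing the table is therefore optimal up to a constant in the exponent. Moreover, it is undecidable whether a given game needs only bounded memory as $n$ grows (Corollary 5).

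These results also delimit the $\mathsf{EXPSPACE}$ bound of [1]. It holds for binary $n$ when each player observes an explicit list of players. For unary $n$ it improves to $\mathsf{NEXPTIME}$. For binary $n$ and perfect observation, the problem is $\mathsf{2NEXPTIME}$-complete. The objectives in Theorem 1 read the whole ring. We show that for equilibria in which everybody wins, with one initially distinguished player, nearest-neighbour objectives already give this hardness, without the gap (Proposition 6). Our comparison is with the statement in [1]; we have not checked which input conventions the journal version [2] adopts.

**Related work.** Constrained existence of positional equilibria is $\mathsf{NP}$-complete in explicit limit-average games [13], and existence of memoryless equilibria is $\mathsf{NEXPTIME}$-complete in Reactive Modules games [9]. There the game is part of the input, and the memory bound is exact. Ehlers [5] proved inapproximability results for the size of zero-sum winning strategies, measured by reachable positions or by the states of a stand-alone automaton. Main [12] showed that $n^2$ memory states suffice for equilibria in turn-based reachability games. Ehlers and Finkbeiner [6] showed that rotation-symmetric synthesis with full information and no memory bound is $\mathsf{EXPTIME}$-complete in the number of processes. Like them, we let an adversary choose where a tape starts on the ring. Our characterization of population sizes is in the spirit of the Jones–Selman theorem on first-order spectra [10].

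The proof borrows low-degree extensions and coordinate-by-coordinate reduction from interactive proofs [3, 11], and the merging of two evaluation claims into one from [8]. It measures soundness by the number of different answers to one question, as does the combinatorial gap theorem of Barto and Kozik [4]. Our use of these tools is to force $n$ different deviators into one and the same configuration.

## 2 Symmetric games on rings

We write $[n]=\{0,\dots,n-1\}$. A set $A$ of integers is in $\mathsf{NTIME}(2^{O(n)})$ if the language $\{1^n : n\in A\}$ is.

An *arena* is a finite directed graph $(S,E)$ without dead ends. There are $n\ge3$ players, numbered modulo $n$, each moving in his own copy of the arena. A *configuration* is a word $t\in S^n$. At each step, all players simultaneously choose a successor of their current state. The *view* of player $i$ is $t^{(i)}=t_it_{i+1}\cdots t_{i+n-1}$.

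**Definition.** A *template* is a tuple $T=\langle S,E,s_0,R\rangle$, where $(S,E)$ is an arena, $s_0\in S$, and $R\subseteq S^*$ is regular. The game $T_n$ starts in $s_0^n$. Player $i$ wins a play if it visits a configuration $t$ with $t^{(i)}\in R$.

This is a symmetric game network in the sense of [1]. Its observation relations are the identity, and its symmetric representation is $\pi_{i,j}(k)=k+j-i$.

Strategies are pure, and map histories of configurations to moves. A profile is a *Nash equilibrium* if no losing player can win by changing his own strategy. It is *symmetric* if all players apply the same strategy to their sequences of views.

A strategy has *memory $m$* if it is computed by a Mealy machine with at most $m$ states. The move and the next memory state are then functions of the current memory state and the current configuration. *Memoryless* means $m=1$. We write $\operatorname{mem}(T,n)$ for the least memory of a symmetric equilibrium of $T_n$, or $\infty$ if there is none with finite memory.

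**Example.** Let each device choose freely between *on* and *off*, starting from *off*, and let $R=\mathit{on}\cdot\mathit{off}^{\,*}$. Each device wants to be the only one transmitting. Always playing *on* is a symmetric equilibrium in which everybody loses, so $\operatorname{mem}(T,n)=1$. Here one punishment works against every deviator.

**Problem.** For a fixed template $T$, given $n$ and $m$, decide whether $\operatorname{mem}(T,n)\le m$.

## 3 Our results

**A gap between one memory state and $n-1$.**

**Theorem 1.** *For every $A\in\mathsf{NTIME}(2^{O(n)})$ there is a template $T$ such that, for all $n\ge3$:*

1. *if $n\in A$, then $\operatorname{mem}(T,n)=1$;*
2. *if $n\notin A$, then $\operatorname{mem}(T,n)=n-1$. Moreover, in every Nash equilibrium of $T_n$, symmetric or not, no player uses a strategy with memory $n-2$.*

*The template is computable from a machine for $A$ and its time bound.*

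The idea is that a deviator questions the other players about a satisfying assignment of a formula. Their last answer is a position on the ring. If it is the deviator's position, he may have the answer erased and ask them to point at him. When an assignment exists, they can recompute the answer from the question. When none exists, a single question can be made to receive all $n$ answers, and they have to remember who deviated.

Fix $A$. The Cook–Levin tableau construction gives a constant $k$ and CNF formulas $\Phi_n$, with $k$ literals per clause, such that:

- $\Phi_n$ is satisfiable if and only if $n\in A$;
- the variables of $\Phi_n$ have names of $\ell=O(n)$ bits;
- whether $k$ given literals form a clause of $\Phi_n$ is decidable in space $O(n)$.

**One question with $n$ answers.** A *query machine* is a Turing machine with tape alphabet $\Gamma$, working on an initially blank circular tape of $n$ cells, with cell $0$ marked. Each control state belongs to the *prover*, belongs to the *challenger*, or is an *output* state.

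A non-output configuration $\kappa$ has two successors $\kappa^0,\kappa^1$, possibly equal, between which its owner chooses. An output configuration ends the run with output $(y,c)$, where $y\in\Gamma^n$ is the tape content and $c\in[n]$ is the head position. For a prover strategy $f$, which may depend on the whole run, $\operatorname{Out}(f)$ is the set of outputs of the runs that follow $f$.

**Lemma 2.** *There is a query machine such that, for all $n\ge3$:*

1. *if $n\in A$, there are a positional prover strategy $f$ and a function $g:\Gamma^n\to[n]$ such that $c=g(y)$ for all $(y,c)\in\operatorname{Out}(f)$;*
2. *if $n\notin A$, then for any prover strategies $f_0,\dots,f_{n-1}$ there is a word $y$ such that $(y,j)\in\operatorname{Out}(f_j)$ for every $j\in[n]$.*

*Proof.* Let $h$ be the least power of two with $h\ge\sqrt n$, and put
$$d=\lceil \ell/\log_2h\rceil,\qquad K=2n^2+1.$$
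Let $q$ be the least prime above $ndhK^2$, and let $\mathbb F=\mathbb Z/q\mathbb Z$. We identify the variables of $\Phi_n$ with distinct points of $[h]^d\subseteq\mathbb F^d$. For $\alpha,\beta\in\mathbb F$, define
$$\eta_{\alpha,\beta}(v)=\big((\alpha v+\beta)\bmod q\big)\bmod n.$$

The machine keeps a *record* $(p,v)\in\mathbb F^d\times\mathbb F$. Initially $p=0$, and the prover supplies $v$. The machine then repeats the following round.

1. The challenger either exits or names a clause $C$. If he exits, he chooses $\alpha,\beta\in\mathbb F$. The machine then erases everything except a fixed encoding $y$ of $(p,\alpha,\beta)$, and stops with its head on cell $\eta_{\alpha,\beta}(v)$.
2. For each literal of $C$, the prover gives a bit as the value of its variable. The machine checks that some literal is true. The challenger selects one literal, with variable $x$ and bit $a$. The machine sets $(p^1,v^1)=(p,v)$ and $(p^2,v^2)=(x,a)$.
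3. For $i=1,\dots,d$, the prover gives two univariate polynomials $P^1,P^2$ of degree less than $h$, and the challenger then chooses $r_i\in\mathbb F$. For $b=1,2$, the machine checks that $P^b(p^b_i)=v^b$. It then replaces $p^b_i$ by $r_i$ and $v^b$ by $P^b(r_i)$.
4. Now $p^1=p^2=r$, and the machine checks that $v^1=v^2$. If all checks of the round succeeded, the new record is $(r,v^1)$. Otherwise the challenger writes any record he likes.

Objects are written bit by bit by the party choosing them. Field elements are read modulo $q$, and a string that is not a clause restarts the round.

Since $q=n^{O(1)}$, a point takes $O(d\log n)=O(n)$ bits, and a polynomial takes $O(\sqrt n\log n)$ bits. Only a constant number of these are stored at any time. With a large enough alphabet, the computation thus fits on $n$ cells for every $n\ge3$.

*Suppose $n\in A$.* Extend a satisfying assignment to a function on $[h]^d$, and interpolate it by a polynomial $Z$ of degree less than $h$ in each variable. Let the prover answer with the values of $Z$, and with its restrictions to the lines through $p^1$ and $p^2$ in direction $i$. No check fails, and every record has the form $(p,Z(p))$.

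Hence every output satisfies $c=g(y)$, where $g(y)=\eta_{\alpha,\beta}(Z(p))$ if $y$ encodes $(p,\alpha,\beta)$, and $g(y)=0$ otherwise. Avoiding outputs with $c\ne g(y)$ is a safety game on the finite graph of configurations. The prover wins it, so he wins it positionally.

*Suppose $n\notin A$.* For a prover strategy $f$, let $V_f(p)$ be the set of all $v$ such that some run following $f$ starts a round with record $(p,v)$. We claim that
$$|V_f(r)|\ge K\quad\text{for all but a fraction less than }1/n\text{ of the points }r\in\mathbb F^d.\tag{1}$$
If a check fails in some run following $f$, then $V_f(r)=\mathbb F$ for all $r$, and (1) holds. So assume that no check ever fails. As $V_f(0)$ is nonempty, it suffices to prove the following: if $|V_f(p)|\ge L$ for some $p$, with $1\le L<K$, then $|V_f(r)|\ge L+1$ for all but a fraction less than $1/n$ of the points $r$.

Take $L$ runs that start a round with records $(p,v_1),\dots,(p,v_L)$, the values $v_1,\dots,v_L$ being distinct. Continue the first run in turn with each clause. The bits returned satisfy every clause, yet $\Phi_n$ is unsatisfiable. So some variable $x$ receives both bits. This gives two runs that enter step 3 with points $(p,x)$ and with values $(v_1,0)$ and $(v_1,1)$. Continue each of the other runs with a clause containing $x$, and select $x$. We obtain $L+1$ runs that enter step 3 with the same two points, and with pairwise distinct pairs $(v^1,v^2)$.

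Let the challenger play the same uniformly random $r$ in all these runs. Suppose the pairs are still distinct before iteration $i$. The pairs of polynomials $(P^1,P^2)$ given in that iteration do not depend on $r_i$. They are pairwise distinct, because they evaluate at $(p_i,x_i)$ to the current pairs of values. Two distinct pairs of polynomials agree at fewer than $h$ arguments, so fewer than $K^2h$ choices of $r_i$ create a collision.

The pairs therefore remain distinct to the end, except with probability less than $dK^2h/q<1/n$. At the end $v^1=v^2$ in each run, so distinct pairs give $L+1$ distinct elements of $V_f(r)$. This proves (1).

By (1) and a union bound, some point $r$ satisfies $|V_{f_j}(r)|\ge K$ for every $j\in[n]$. Choose $\alpha,\beta$ uniformly at random, and fix $j$. The events $\eta_{\alpha,\beta}(v)=j$, for $v\in V_{f_j}(r)$, are pairwise independent. They have a common probability $\theta\ge\lfloor q/n\rfloor/q\ge1/(2n)$. By Chebyshev's inequality, the probability that none occurs is at most
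$$\frac1{K\theta}\le\frac{2n}{K}<\frac1n .$$
So some $(\alpha,\beta)$ satisfies $j\in\eta_{\alpha,\beta}(V_{f_j}(r))$ for every $j$. The encoding $y$ of $(r,\alpha,\beta)$ is as required. ∎

**From the machine to the ring.** The players will jointly display *scenes*. These are words of length $n$ over a finite alphabet $\Delta$, of five kinds, each with its own letters:

- $\mathrm{Idle}$, a constant word;
- $\mathrm{Tok}(o)$, a single token at position $o$;
- $\mathrm{Run}(o,\kappa)$, a machine configuration $\kappa$ whose cell $c$ is at position $o+c$, with $o$ marked;
- $\mathrm{Ask}(o,y)$, a word $y\in\Gamma^n$ written from the marked position $o$, with no head;
- $\mathrm{Ptr}(o,y,e)$, the same with a pointer at position $e$.

Let $\Sigma=(\Delta\times\Delta\times\{0,1\})\cup\{\bot\}$. The *code* of a scene $w$ is the word of $\Sigma^n$ whose $i$-th letter is $(w_i,w_{i+1},0)$. Changing the last component to $1$ *raises a flag* at $i$. A word $u\in\Sigma^n$ *shows* $w$ if it is the code of $w$ with at most one flag raised. Each letter of $w$ is displayed by two players, which gives the following property.

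> (∗) If $u$ agrees with the code of $w$ outside position $j$, then either $u$ shows no scene, or it shows $w$ with no flag except possibly at $j$.

When $u$ shows a scene, the following table lists the *continuations allowed for player $j$*. In the right column a scene stands for its code, and $\kappa_{\rm init}$ is the initial configuration of the machine of Lemma 2.

| Scene shown | Allowed continuations |
|---|---|
| $\mathrm{Idle}$ | $\mathrm{Tok}(i)$ if there is a flag at $i$; $\mathrm{Idle}$ if there is no flag |
| $\mathrm{Tok}(o)$ | $\mathrm{Run}(o,\kappa_{\rm init})$ if there is a flag; otherwise $\mathrm{Tok}(o+1)$ |
| $\mathrm{Run}(o,\kappa)$, challenger's turn | $\mathrm{Run}(o,\kappa^1)$ if there is a flag; otherwise $\mathrm{Run}(o,\kappa^0)$ |
| $\mathrm{Run}(o,\kappa)$, prover's turn | $\mathrm{Run}(o,\kappa^0)$ or $\mathrm{Run}(o,\kappa^1)$ |
| $\mathrm{Run}(o,\kappa)$, output $(y,c)$ | $\mathrm{Ask}(o,y)$ if there is a flag at $o+c$; otherwise $\bot^n$ |
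| $\mathrm{Ask}(o,y)$ | $\mathrm{Ptr}(o,y,o)$ |
| $\mathrm{Ptr}(o,y,e)$ | $\bot^n$ if $e=j$; otherwise $\mathrm{Ptr}(o,y,e+1)$ |

Only the last row depends on $j$. A step from $u$ to $u'$ *wrongs* $j$ if $u$ shows a scene and $u'$ agrees outside position $j$ with none of the continuations allowed for $j$.

We now define $T$. Its states are:

- the pairs $(a,b)\in\Sigma^2$, holding a player's previous and current letters;
- the *complaints* $(a,!_0)$ and $(a,!_1)$, for $a\in\Sigma$;
- a sink $\dagger$.

From $(a,b)\in\Sigma^2$, a player may move to $(b,b')$ for any $b'\in\Sigma\cup\{!_0,!_1\}$; we say that he *plays* $b'$. Complaints lead only to $\dagger$. The initial state is $(\iota,\iota)$, where $\iota^n$ is the code of $\mathrm{Idle}$.

A configuration without $\dagger$ is thus a pair of words $(u,u')$. It is a target for $j$ if $j$ complains in it and one of the following holds:

- (i) nobody else complains, and the step from $u$ to $u'$ wrongs $j$;
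- (ii) some, but not all, of the other players complain;
- (iii) everybody complains, with bits $\varepsilon_i$, and $\varepsilon_j\ne\varepsilon_{j+1}$ holds exactly when the bits of the players other than $j$ are all equal.

Configurations containing $\dagger$ are never targets.

Read from position $j$, these conditions refer to a bounded number of marked positions, and otherwise compare letters at equal or cyclically adjacent positions. They are first-order definable. Hence they define a regular language $R$, independent of $n$ and $j$.

**Lemma 3.** *A profile of $T_n$ is a Nash equilibrium if and only if the following holds for every $j$. After any complaint-free history in which the players other than $j$ have followed the profile, their next moves contain no complaint and do not wrong $j$.*

*Proof.* A player can win only at the first step at which somebody complains, since a $\dagger$ is present ever after. If a player other than $j$ is about to complain at that step, then $j$ can win by complaining too. He does so by (ii), or by (iii) with a suitable bit.

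Condition (iii) never holds for all players at once. If all bits are equal, it holds for nobody. Otherwise at least two players $j$ have $\varepsilon_j\ne\varepsilon_{j+1}$. Such a player satisfies (iii) only if his bit differs from all the others, and for $n\ge3$ this is true of at most one player.

Suppose the outcome of an equilibrium contains a complaint. At the first step with a complaint, either some player does not complain, or all do and one of them fails (iii). In both cases there is a loser who could have won at that step, a contradiction. So everybody loses in an equilibrium. The stated condition follows, since otherwise $j$ could reach the offending history and win by complaining.

Conversely, under the stated condition the outcome contains no complaint. A deviator can then only be the first and sole player to complain, and he is not wronged when he does. So he loses. ∎

**Proof of Theorem 1.** *Memory $1$ suffices if $n\in A$.* Take $f$ and $g$ from Lemma 2. If the current letters show no scene, each player plays $\bot$ when he can. Otherwise he plays his own letter of the continuation given by the table, with two conventions:

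- the prover's choices are made by $f$;
- at $\mathrm{Ptr}(o,y,e)$, the continuation is $\bot^n$ if $e=o+g(y)$, and $\mathrm{Ptr}(o,y,e+1)$ otherwise.

This prescription is memoryless and commutes with rotations, so the profile is symmetric.

Let $j$ deviate, without complaining so far. By (∗), the scenes follow the prescription, with flags only at $j$, until some word shows no scene. From then on the others play $\bot$, no scene is shown again, and $j$ cannot be wronged.

Before that time, only the last row of the table could be violated. The $\mathrm{Run}$ scenes form a run following $f$, with a fixed origin $o$. The scene $\mathrm{Ask}(o,y)$ is entered only from an output $(y,c)$ with $j=o+c$, and $c=g(y)$ by Lemma 2. So the pointer stops exactly at $j$. By Lemma 3, the profile is an equilibrium.

*Memory $n-1$ always suffices.* Use the same prescription, except that the prover always chooses $\kappa^0$. Each player stores the offset, in $\{1,\dots,n-1\}$, of the last flag he saw at another position, starting from $1$. He stops the pointer at that offset. If $j$ deviates, a flag at $j$ precedes every $\mathrm{Ptr}$ scene, and no other flag appears. So $j$ is never wronged, and Lemma 3 applies.

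*Memory $n-1$ is necessary if $n\notin A$.* Fix any equilibrium and any player $j$. Consider the deviations in which $j$ never complains, and always plays his letter of the continuation that the others are about to play, with or without a flag. That continuation exists by Lemma 3, and $j$ can anticipate it because strategies are pure.

Let $j$ raise his flag at the first step, and again when the token is at position $0$. The machine then starts with origin $0$. Player $j$ controls the challenger, by raising his flag exactly when he wants a successor $\kappa^1\neq\kappa^0$. Each run so produced determines the history of $T_n$. Hence the replies of the other players define a prover strategy $f_j$.

Apply Lemma 2 to $f_0,\dots,f_{n-1}$ to obtain a word $y$. Each player $j$ can steer the machine to the output $(y,j)$ and raise his flag in that scene. He raises no flag afterwards. Two steps later, the previous letters form the code of $\mathrm{Ask}(0,y)$, and the current letters form the code of $\mathrm{Ptr}(0,y,0)$. This configuration $t^*$ is *the same for every $j$*.

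Fix a player $i$ who uses a finite-memory strategy. For $j\ne i$, let $\mu_j$ be his memory state on arrival at $t^*$ under the deviation of $j$. Suppose that $\mu_j=\mu_{j'}$, with $0\le j<j'<n$ and $j,j'\ne i$. By Lemma 3, both plays continue through the same configurations until the pointer is at $j$. So player $i$ makes the same move there in both. But he must play $\bot$ in the first play, and a letter other than $\bot$ in the second. Hence the $n-1$ states $\mu_j$ are distinct.

All the constructions above are effective. ∎

**Matching upper bounds.** The second item below is the algorithm of [1], with its time counted instead of its space.

**Proposition 4.**

1. *Fix a template $T$. If $T_n$ has a symmetric equilibrium, then $\operatorname{mem}(T,n)\le n$. Whether it has one is decidable in deterministic time $2^{O(n)}$.*
2. *Consider symmetric game networks with $n$ players, $|S|\ge2$ local states and LTL objectives of length at most $L$. Assume that atoms, observations and symmetries can be evaluated in time $|S|^{O(n)}$. Then the (constrained) existence of a symmetric equilibrium with memory $m$ is decidable in nondeterministic time $(m|S|)^{O(n)}2^{O(L)}$.*

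*Proof.* (1) The outcome of a symmetric profile visits only configurations of the form $s^n$. If $s^n\in R$ for some $s$ reachable from $s_0$, then following a simple path to $s$ is a memoryless equilibrium in which all players win. Otherwise everybody loses under every symmetric profile, which we now assume.

Let $W$ be the greatest set of configurations outside $R$ such that, from each $t\in W$, players $1,\dots,n-1$ have a joint move $\lambda(t)$ leading into $W$ whatever player $0$ does. Let $U$ be the greatest set of states such that each $s\in U$ has a successor $s'\in U$ with $x(s')^{n-1}\in W$ for every other successor $x$ of $s$. Both sets are computable in time $2^{O(n)}$.

In a symmetric equilibrium, the configurations that player $0$ can reach by deviating satisfy the condition defining $W$. The states of the outcome then satisfy the condition defining $U$. So $s_0\in U$.

Conversely, suppose $s_0\in U$, and use the memory set $[n]$. In memory state $0$, a player who sees $s^n$ with $s\in U$ moves to $s'$. If instead exactly one player differs from the rest, at offset $e\ne0$, he switches to memory state $e$ and acts accordingly at once. In memory state $e$, he plays his component of $\lambda$, applied to the view of the player at offset $e$. After a deviation, the deviator's view stays in $W$, so this is an equilibrium.

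(2) Guess the table of the strategy, which has at most $m|S|^n$ entries. The outcome, and the deviations of each player, are described by graphs whose vertices consist of a configuration and $n$ memory states. These graphs have at most $(m|S|)^n$ vertices. Checking an LTL formula on them takes time polynomial in their size and exponential in $L$. ∎

**Remark.** Item 2 gives $\mathsf{NEXPTIME}$ for unary $n$ and $\mathsf{2NEXPTIME}$ for binary $n$, with $m$ in binary. Suppose instead that each player observes only an explicit list of players, and that the symmetries are easy to compute. Then the table is singly exponential even for binary $n$, and the graphs can be explored on the fly in space polynomial in $n\log(m|S|)+L$. This gives the $\mathsf{EXPSPACE}$ bound of [1].

**The exact complexity of bounded memory.**

**Corollary 5.**

1. *Fix $m\ge1$. The sets $\{n\ge m+2:\operatorname{mem}(T,n)\le m\}$, for $T$ a template, are exactly the subsets of $\{m+2,m+3,\dots\}$ in $\mathsf{NTIME}(2^{O(n)})$.*
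2. *There is a template $T$ with $\operatorname{mem}(T,n)\in\{1,n-1\}$ for all $n\ge3$, for which deciding $\operatorname{mem}(T,n)=1$ is $\mathsf{2NEXPTIME}$-complete when $n$ is in binary.*
3. *For every integer $c\ge1$, there is a template $T$ with $\{n:\operatorname{mem}(T,n)=1\}\notin\mathsf{NTIME}(2^{cn})$.*
4. *Given a template $T$, deciding whether $\sup_n\operatorname{mem}(T,n)$ is finite is $\Sigma^0_2$-complete. This holds even for templates that have a symmetric equilibrium for every $n\ge3$.*

*Proof.* Item 1 combines Theorem 1 and Proposition 4(2).

For item 2, pad a $\mathsf{2NEXPTIME}$-complete binary language so that it is accepted in nondeterministic time $2^{O(2^{|x|})}$. Let $A$ consist of the integers with binary expansion $1x$, for $x$ in that language. Then $A\in\mathsf{NTIME}(2^{O(n)})$, and Theorem 1 applies. Membership is Proposition 4(2).

For item 3, Žák's hierarchy theorem [14] provides a unary language in $\mathsf{NTIME}(2^{(c+1)n})\setminus\mathsf{NTIME}(2^{cn})$. Apply Theorem 1 to it.

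For item 4, the property reads $\exists m\,\forall n\ \operatorname{mem}(T,n)\le m$, and its matrix is decidable. For hardness, we reduce from the finiteness of a recursively enumerable set, which is $\Sigma^0_2$-complete. Let $A$ be the set of all $n$ such that no new element is enumerated at step $n$. This set is decidable in time polynomial in $n$. The template of Theorem 1 has bounded memory exactly when $A$ is cofinite, that is, when the enumerated set is finite. ∎

By item 2, no exponential-space algorithm approximates $\operatorname{mem}(T,n)$ within a factor smaller than $n-1$, unless $\mathsf{EXPSPACE}=\mathsf{2NEXPTIME}$.

**Nearest-neighbour objectives.** The *positive* existence problem of [1] asks for an equilibrium in which all players win. For this problem, hardness does not need objectives that read the whole ring. The argument adapts the classical encoding of satisfiability by disjoint paths [7].

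**Proposition 6.** *For every $A\in\mathsf{NTIME}(2^{O(n)})$, there are an arena, states $s_*$ and $s_0$, and an LTL safety objective testing only the states of a player and of his two neighbours, with the following property. For all $n\ge3$, the ring with perfect observation has a memoryless symmetric equilibrium from $s_*s_0^{n-1}$ in which everybody wins if and only if $n\in A$.*

*Proof.* A *slot* is a clause of $\Phi_n$ together with one of its $k$ literal positions. Consider a nondeterministic machine on the circular tape that works in two phases and then idles forever.

1. For each variable in turn, it guesses a value, and visits every slot whose literal is made false by that value.
2. For each clause in turn, it guesses one slot of that clause and visits it.

To *visit* a slot in phase $b$, the machine leaves only the code of the slot on the tape, puts its head on cell $0$, and passes through control states $\mathit{in}_b$, $\mathit{mid}$, $\mathit{out}_b$. The phase and the slot suffice to resume the computation. The transition table allows both $\mathit{out}_1$ and $\mathit{out}_2$ after $\mathit{mid}$. Each guess is a single transition, made in a configuration that identifies the phase and the current variable or clause. Nondeterministic transitions change only the control state.

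The arena is the complete graph, with loops, on the possible contents of a cell, including the mark of cell $0$ and the control state if the head is there. The word $s_*s_0^{n-1}$ is the initial configuration. A player's objective says that his cell always evolves according to the transition table, which depends only on him and his neighbours, and that
$$\bigwedge_{b=1,2}\mathbf G\,(\mathit{in}_b\rightarrow\mathbf{XX}\,\mathit{out}_b).$$
The plays won by everybody are exactly the runs in which every visit returns to its own phase.

Such a run is the outcome of a memoryless symmetric profile if and only if equal configurations in it have equal successors. Indeed, the mark stays at position $0$, so different players never have equal views, and symmetry adds no constraint. A profile under which everybody wins is an equilibrium.

Each guessing configuration occurs once, and each slot is visited at most once per phase. The condition on successors therefore says that no slot is visited in both phases. Equivalently, the slot chosen in each clause is true under the guessed assignment. Such a run exists if and only if $\Phi_n$ is satisfiable. ∎

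Taking $A$ as in Corollary 5(2), this positive existence problem is $\mathsf{2NEXPTIME}$-complete for binary $n$, with a fixed arena and a fixed objective.
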